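\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ov}{\overline}
\newcommand{\un}{\underline}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{How few cells are enough? Instance-optimal symbolic Q-learning and its sharp precision threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Symbolic Q-learning encloses the optimal Q-values of a continuous system between a minimal and a maximal Q-table. This paper determines how to discretize so that the tables reach a given precision with as few cells as possible. The benchmark is the smallest number $N(\varepsilon)$ of evaluations of the system from which any method, even one tailored to that system, can certify precision $\varepsilon$. For deterministic Lipschitz systems with discount factor $\gamma$, and for every $K>1/(1-\gamma)$, a simple refinement rule is proved to reach precision $K\varepsilon$ with at most $C\,N(\varepsilon)$ cells. The constant depends on the system only through the dimension and the slack in its Lipschitz bound. The dynamics may be expansive, and the value function need not be Lipschitz. The factor $1/(1-\gamma)$ is sharp: for any smaller $K$ and a large enough Lipschitz bound, every method needs order $N(\varepsilon)^{1+m/n}$ evaluations on some system with $n$ state and $m$ action variables. Finally, $N(\varepsilon)$ is characterized by an integral of an explicit local cell size.
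\end{abstract}

\section{Introduction}

To apply Q-learning to a system with continuous states and actions, one usually cuts the two spaces into cells. Belamfedel Alaoui and Saoud \cite{source} proposed to do this through a symbolic model, which over-approximates the successors and the rewards of each cell. Learning on that model produces two Q-tables that enclose the true Q-values. Their difference is a computable guarantee, and it can be reduced by using more cells.

The question is then where to put the cells. The analysis in \cite{source} concerns a uniform grid. Its error coefficients grow geometrically with the number of updates as soon as the discount factor $\gamma$ times the Lipschitz constant of the dynamics in the state exceeds one. This regime is common when $\gamma$ is close to one. The value function may then be only H\"older continuous \cite{harder}, and a single unstable point can force a uniform grid to be extremely fine everywhere. The right discretization depends on the value function, which is the unknown of the problem.

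This paper asks whether one refinement rule can discretize \emph{every} system nearly as well as a designer who knows that system in advance. The designer may evaluate the system anywhere and may represent the bounds in any way. Let $N(\varepsilon)$ be the number of evaluations that the designer needs to certify precision $\varepsilon$. There are three results.

\begin{enumerate}
\item For every $K>1/(1-\gamma)$, Algorithm~\ref{alg} reaches precision $K\varepsilon$ with at most $C\,N(\varepsilon)$ evaluations and cells (Theorem~\ref{thm:upper}). There is no logarithmic loss in $\varepsilon$. The theorem also covers a weaker notion of precision, under which poor actions need only be resolved coarsely.
\item For every $K<1/(1-\gamma)$, no algorithm has this property once the Lipschitz bound is large enough, and the loss is polynomial (Theorem~\ref{thm:lower}). This holds in all dimensions and for every discount factor.
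\item Up to constant factors in size and precision, $N(\varepsilon)$ equals $\int\varrho_\varepsilon^{-d}$, where $d$ is the state-action dimension and $\varrho_\varepsilon$ is an explicit local cell size (Theorem~\ref{thm:integral}).
\end{enumerate}

Consequently, whenever $N(\varepsilon)$ grows like a power of $1/\varepsilon$, the algorithm attains that power without knowing it. In this sense two Q-tables on cubic cells are as efficient as any other representation.

\section{Related works}

Symbolic models are treated in \cite{tabuada}. Pairs of Q-tables for nondeterministic transition systems were introduced in \cite{borri} and applied to continuous systems in \cite{source}. The present paper takes the two tables and the precision criterion from \cite{source}, but uses none of its estimates. Convergence of abstractions under refinement is proved in \cite{reissig} for optimal control and in \cite{gracia} for stochastic systems. These convergence results do not compare the abstraction with the smallest possible one. Lower bounds on abstraction size are obtained in \cite{delimp} for the average trajectory error of autonomous systems.

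Adaptive grids for dynamic programming have a long history, including residual-based refinement \cite{grune} and variable resolution methods \cite{munos}. Bernstein and Shimkin \cite{bernstein} refine a representation of a deterministic system using upper and lower value functions, and prove mistake bounds. Sinclair, Banerjee and Yu \cite{sinclair} bound the regret in terms of a zooming dimension when the Q-function is Lipschitz. Belomestny \cite{belomestny} bounds the minimax cost of computing one value for nonexpansive dynamics. None of these guarantees is a comparison with the smallest certificate of the given system.

The closest results concern the certified maximization of a single Lipschitz function, where there are no dynamics. Instance optimality was proved in dimension one in \cite{hansen}, up to a logarithm in any dimension in \cite{bachoc}, and without the logarithm in \cite{zhao}. The benchmark, the slope margin and the form of the integral used here follow these works. With dynamics, the error at a cell may be caused by distant cells, and local errors add up along trajectories. These effects call for a different proof and produce the threshold $1/(1-\gamma)$, which has no static counterpart.

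Following optimistic trajectories or counterexamples to decide where to work is a known idea \cite{mcmahan,chatterjee}. Paying for a whole trajectory because one of its cells is needed is the classical charging argument for covering problems \cite{baryehuda}. The new step is to prove that such a cell is needed by \emph{every} method.

\section{Preliminaries and problem statement}

\subsection{Notation}
All norms are maximum norms, and $t_+=\max\{t,0\}$. The closed ball with centre $z$ and radius $r$, intersected with the space containing $z$, is $B(z,r)$. For a function $v$ and a set $Y$, $\osc(v;Y)=\sup_Yv-\inf_Yv$. The empty set has diameter zero. The dyadic cubes are the closed cubes obtained from $[0,1]^d$ by repeatedly \emph{splitting} a cube into $2^d$ equal ones. A cube $c$ has centre $z_c$ and radius $r_c$, which is half its side.

\subsection{System dynamics}
Let $\cS=[0,1]^n$ and $\cA=[0,1]^m$ with $n,m\geqslant1$. Put $\cZ=\cS\times\cA$ and $d=n+m$, and write $z=(x,a)$ and $z_c=(x_c,a_c)$. A \emph{system} is a map $F=(f,g):\cZ\to\cS\times\mathbb{R}$. It has dynamics $x_{t+1}=f(x_t,a_t)$ and reward $g(x_t,a_t)$. The class of $L$-Lipschitz systems is denoted by $\cF(L)$. Using one constant for $f$ and $g$ only fixes the unit of reward.

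For $\gamma\in(0,1)$, the optimal values are the continuous functions that satisfy
\begin{equation*}
q_F(z)=g(z)+\gamma v_F(f(z)),\quad v_F(x)=\max_a q_F(x,a).
\end{equation*}
The learner knows $L$ and $\gamma$ and can evaluate $F$ at any point. Its bounds must be valid on all of $\cF(L)$. Its cost is analysed under the slope margin of \cite{bachoc,zhao}.

\begin{assum}\label{ass}
$F\in\cF((1-\lambda)L)$ for some $\lambda\in(0,1]$.
\end{assum}

The following standard comparison is used throughout.

\begin{lem}\label{lem:comp}
Let $W:\cS\to\mathbb{R}$ be bounded and let $e\geqslant0$. If $g(x,a)+\gamma W(f(x,a))\leqslant W(x)+e$ for all $(x,a)$, then $v_F\leqslant W+e/(1-\gamma)$. If each $x$ has an action with $g(x,a)+\gamma W(f(x,a))\geqslant W(x)-e$, then the controller using these actions earns at least $W-e/(1-\gamma)$. Both statements also hold on any invariant subset of $\cS$.
\end{lem}
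\begin{proof}
Multiply the inequality at time $t$ by $\gamma^t$ and sum along the trajectory.
\end{proof}

\subsection{What is the least information that certifies Q-values?}
Fix a \emph{pruning parameter} $\theta\geqslant0$.

\begin{defn}
Let $q^-\leqslant q^+$ be bounded functions on $\cZ$, and let $v^\pm(x)=\sup_aq^\pm(x,a)$. The pair has \emph{precision} $\varepsilon$ if, for all $z=(x,a)$,
\begin{equation}\label{eq:prec}
q^+(z)-q^-(z)\leqslant\varepsilon+\theta\big(v^+(x)-q^+(z)\big).
\end{equation}
\end{defn}

The main case is $\theta=0$, which is the criterion of \cite{source}. A positive $\theta$ allows wider intervals for actions that are far from the best. For every $\theta$, letting $q^+(x,a)$ approach $v^+(x)$ gives
\begin{equation}\label{eq:vprec}
v^+-v^-\leqslant\varepsilon .
\end{equation}

\begin{defn}
Given $F$ and a finite set $D\subset\cZ$, a system $F'\in\cF(L)$ is \emph{consistent} with $D$ if $F'=F$ on $D$. The set $D$ is an \emph{$\varepsilon$-certificate} if some pair of precision $\varepsilon$ satisfies $q^-\leqslant q_{F'}\leqslant q^+$ for every consistent $F'$. The smallest size of an $\varepsilon$-certificate is $N(F,\varepsilon)$.
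\end{defn}

A certificate is nonempty, since otherwise any constant could be added to $g$. Theorem~\ref{thm:integral} shows that $N(F,\varepsilon)$ is finite.

A \emph{procedure} evaluates $F$ at adaptively chosen points and, when it stops, returns a pair of a prescribed precision. It may be randomized. It is \emph{sound} if the returned pair encloses $q_F$ for every $F\in\cF(L)$ and every outcome of its random choices. A procedure behaves identically on all systems consistent with its evaluations. Hence every sound procedure with precision $\varepsilon$ makes at least $N(F,\varepsilon)$ evaluations on $F$. This applies to any abstraction or function approximator whose bounds are derived from evaluations and the Lipschitz constant.

\subsection{Problem statement}
Call a sound procedure \emph{$K$-competitive} if there is a constant $C$ with the following property. For every $\varepsilon>0$ and every $F\in\cF((1-\lambda)L)$, it reaches precision $K\varepsilon$ after at most $C\,N(F,\varepsilon)$ evaluations in expectation. The problem is to find the values of $K$ for which such a procedure exists, and to realize it with symbolic models.

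\subsection{Solution strategy}
The algorithm finds the cell with the largest one-step residual. It follows the optimistic run from there for a fixed number of steps and splits the cells that it meets. The analysis fixes a smallest certificate $D$ and calls a cube \emph{crowded} if $D$ has structure at that location and scale. There are only $O(|D|)$ crowded cubes. If a run avoids them all, it can be turned into a true trajectory of a system consistent with $D$. This forces the residual to be small. So every round splits a crowded cube.

\section{Symbolic models on adaptive partitions}

Let $\cP$ be a finite family of dyadic cubes, called cells, that cover $\cZ$ and have disjoint interiors. The system is evaluated at their centres. Fix $\Lambda\geqslant1$, and define for each cell the enlarged cell $c^+=B(z_c,\Lambda r_c)$ and
\begin{align*}
\un Y(c)&=B(f(z_c),Lr_c), & \un g(c)&=g(z_c)-Lr_c,\\
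\ov Y(c)&=B(f(z_c),\Lambda Lr_c), & \ov g(c)&=g(z_c)+\Lambda Lr_c .
\end{align*}
Two tables $\un Q,\ov Q:\cP\to\mathbb{R}$ define the functions
\begin{align*}
\un q(z)&=\max_{c:\,z\in c}\un Q(c), & \un v(x)&=\max_a\un q(x,a),\\
\ov q(z)&=\max_{c:\,z\in c^+}\ov Q(c), & \ov v(x)&=\max_a\ov q(x,a).
\end{align*}
The \emph{minimal} and \emph{maximal} Q-tables are the solutions of
\begin{subequations}\label{eq:tables}
\begin{align}
\un Q(c)&=\un g(c)+\gamma\min_{y\in\un Y(c)}\un v(y),\\
\ov Q(c)&=\ov g(c)+\gamma\max_{y\in\ov Y(c)}\ov v(y).
\end{align}
\end{subequations}
Both right-hand sides are $\gamma$-contractions on $\mathbb{R}^{\cP}$. The solutions are therefore unique and are the limits of the corresponding Q-updates. All functions involved are constant on the pieces of a finite arrangement of boxes, so all extrema are over finitely many values.

The two tables are deliberately asymmetric. Only the maximal table uses enlarged cells, so that it also bounds some systems that differ from $F$ at the centres. Call $F'$ \emph{covered} if for each $(x,a)$ there is a cell $c$ with
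\begin{equation}\label{eq:covered}
\|x-x_c\|\leqslant\Lambda r_c,\quad \|F'(x,a)-F(z_c)\|\leqslant\Lambda Lr_c .
\end{equation}

\begin{prop}\label{prop:sound}
Every covered continuous system satisfies $v_{F'}\leqslant\ov v$. If $F\in\cF(L)$, then $\un q\leqslant q_F\leqslant\ov q$, and any controller $\un\pi(x)\in\arg\max_a\un q(x,a)$ earns at least $\un v$.
\end{prop}
\begin{proof}
Under \eqref{eq:covered} we have $(x,a_c)\in c^+$, so
\[
g'(x,a)+\gamma\ov v(f'(x,a))\leqslant\ov Q(c)\leqslant\ov v(x).
\]
Lemma~\ref{lem:comp} gives the first claim.

For $z\in c$ we have $\|F(z)-F(z_c)\|\leqslant Lr_c$. So $F$ is covered, and $g(z)+\gamma\un v(f(z))\geqslant\un Q(c)$. By Lemma~\ref{lem:comp}, $\un\pi$ earns at least $\un v$. Thus $\un v\leqslant v_F\leqslant\ov v$, and \eqref{eq:tables} gives $\un Q(c)\leqslant q_F(z)\leqslant\ov Q(c)$ for all $z\in c$.
\end{proof}

\section{Q-learning with refinement along optimistic runs}

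For a cell $c$ and a point $z=(x,a)\in c$, define
\begin{align}
T(c)&=\un g(c)+\gamma\min_{y\in\un Y(c)}\ov v(y),\nonumber\\
R(z,c)&=\ov q(z)-T(c)-\theta\big(\ov v(x)-\ov q(z)\big).\label{eq:res}
\end{align}
Thus $T(c)$ is the value of one pessimistic step followed by optimistic ones. The \emph{residual} $R$ is the maximum of $R(z,c)$ over all such pairs.

\begin{prop}\label{prop:res}
The pair $(\un q,\ov q)$ has precision $R/(1-\gamma)$.
\end{prop}
\begin{proof}
Let $G=\max(\ov v-\un v)$. For $z\in c$ we have $\un q(z)\geqslant\un Q(c)\geqslant T(c)-\gamma G$. Hence
\[
\ov q(z)-\un q(z)\leqslant R+\gamma G+\theta\big(\ov v(x)-\ov q(z)\big).
\]
Choosing $a$ to maximize $\ov q(x,\cdot)$ gives $G\leqslant R+\gamma G$. Therefore $R+\gamma G\leqslant R/(1-\gamma)$.
\end{proof}

\begin{algorithm}
\caption{Symbolic Q-learning with refinement}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} target precision $\tau$, enlargement $\Lambda$, run length $H$.
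\STATE Set $\cP=\{\cZ\}$, evaluate $F$ at the centre, and solve \eqref{eq:tables}.
\WHILE{$R>(1-\gamma)\tau$}
\STATE Choose $c\in\cP$ and $z_0\in c$ with $R(z_0,c)=R$.
\FOR{$t=0,\dots,H-1$}
\STATE Choose $c_t\in\cP$ with $z_t\in c_t^+$ and $\ov Q(c_t)=\ov q(z_t)$.
\STATE Choose $z_{t+1}$ to maximize $\ov q$ on $\ov Y(c_t)\times\cA$.
\ENDFOR
\STATE Split each cell of $\{c,c_0,\dots,c_{H-1}\}$ once.
\STATE Evaluate $F$ at the new centres and solve \eqref{eq:tables}.
\ENDWHILE
\STATE \textbf{Output:} $\un q$, $\ov q$ and the controller $\un\pi$.
\end{algorithmic}
\end{algorithm}

By Propositions~\ref{prop:sound} and~\ref{prop:res}, Algorithm~\ref{alg} is sound for every $\Lambda\geqslant1$ and $H\geqslant1$, and its output has precision $\tau$. By \eqref{eq:vprec}, the controller $\un\pi$ is $\tau$-optimal from every initial state. The number of cells is at most the number of evaluations.

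\section{Competing with the smallest certificate}

\subsection{Crowded cubes}
Fix a nonempty finite set $D\subset\cZ$ and a number $\Gamma\geqslant8$. A dyadic cube $c$ is \emph{crowded} if
\begin{equation*}
\Gamma r_c>1\quad\text{or}\quad\diam\big(D\cap B(z_c,\Gamma r_c)\big)>r_c .
\end{equation*}
An isolated point or a tight cluster of $D$ does not make a cube crowded. For this reason the next bound does not depend on the number of scales.

\begin{lem}\label{lem:count}
At most $(2\Gamma)^{d+1}|D|$ dyadic cubes are crowded.
\end{lem}
\begin{proof}
At most $\Gamma^d$ cubes have $\Gamma r_c>1$. To count the others, use the farthest-point ordering $p_1,p_2,\dots$ of $D$ \cite{gonzalez}. Here $p_j$ maximizes the distance $s_j$ to $\{p_1,\dots,p_{j-1}\}$, and $s_1=\infty$. The sequence $s_j$ is nonincreasing. For every $r$, each point of $D$ is within $r/2$ of some $p_j$ with $s_j>r/2$.

Let $c$ have radius $r$, and suppose that $B(z_c,\Gamma r)$ contains two points of $D$ more than $r$ apart. They are within $r/2$ of distinct points $p_i,p_j$ with $i<j$ and $s_j>r/2$. Then
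\[
r/2<s_j\leqslant(2\Gamma+1)r,\quad\|z_c-p_j\|\leqslant(\Gamma+\tfrac12)r .
\]
Charge $c$ to $p_j$. For a given $j\geqslant2$, the first condition allows at most $1+\log_2(4\Gamma+2)\leqslant\Gamma$ radii. The second allows at most $(2\Gamma)^d$ cubes of each radius. The total is at most $\Gamma^d+(|D|-1)\Gamma(2\Gamma)^d$.
\end{proof}

\subsection{Turning a symbolic run into a trajectory}
A symbolic run need not be a trajectory of any consistent system. It may pass through a point of $D$, or leave two nearby points in different directions. The next lemma removes both obstacles by relabelling the actions.

\begin{lem}\label{lem:relabel}
Let $H\geqslant1$ and $\kappa=\lambda/(2H)$. For $0\leqslant t<H$, let $z_t\in\cZ$ and $e_t>0$ satisfy
\begin{equation}\label{eq:room}
\frac{36e_t}{\kappa^2}\leqslant1,\quad
\diam\Big(D\cap B\Big(z_t,\frac{36e_t}{\kappa^2}\Big)\Big)\leqslant e_t .
\end{equation}
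Then there are points $w_t\in\cZ$ and a map $\psi:\cZ\to\cZ$ such that:
\begin{enumerate}
\item $\psi$ is $(1-\lambda/2)^{-1}$-Lipschitz and preserves the state;
\item $\psi(p)=p$ for $p\in D$, and $\psi(w_t)=z_t$;
\item $w_t$ is at distance at least $2e_t$ from $D$ and from every $w_s$ with $s\neq t$.
\end{enumerate}
\end{lem}
\begin{proof}
Call the last action coordinate the \emph{height}. Place a marker at each point of $D$, and a marker labelled $t$ at each $z_t$. Markers may coincide. We perform one move for each label, in order of nondecreasing $e_t$. The move for $t$ will have four properties:
\begin{itemize}
\item[(a)] it changes only heights, by at most $18e_t/\kappa$, and keeps all markers in $\cZ$;
\item[(b)] it fixes the markers of $D$;
\item[(c)] each distance between markers is afterwards at least $1-\kappa$ times what it was;
\item[(d)] it leaves marker $t$ at distance at least $4(1-\kappa)e_t$ from all other markers.
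\end{itemize}

Write $e=e_t$, and let $u$ be the position of marker $t$ before its move. By (a) for the earlier moves, $\|u-z_t\|\leqslant18He/\kappa\leqslant18e/\kappa^2$. Hence $D\cap B(u,18e/\kappa^2)$ has diameter at most $e$. Put $b=4e$ if $D$ misses $B(u,8e/\kappa)$, and put $b=9e/\kappa$ otherwise. In both cases $2b/\kappa\leqslant1/2$, and
\begin{equation}\label{eq:annulus}
\text{no }p\in D\text{ satisfies }b<\|p-u\|<2b/\kappa .
\end{equation}

Suppose that $u$ has height at most $1/2$. In the other case, reverse the direction of heights for this move. Select marker $t$ and all markers that are more than $b$ higher than $u$. Raise each selected marker, located at $p$ say, by
\[
\big(2b-\kappa\|p-u\|\big)_+ .
\]
A marker that moves ends at most $2b/\kappa$ above $u$, which gives (a). Property (b) follows from \eqref{eq:annulus}.

For two selected markers, (c) holds because the displacement is $\kappa$-Lipschitz. For a selected marker other than $t$ and an unselected one, the height difference can only increase. Now consider marker $t$ and an unselected marker whose height relative to $u$ is $y\leqslant b$. Their height difference changes from $|y|$ to $2b-y\geqslant\max\{|y|,b\}$. This completes (c), and gives (d) for unselected markers because $b\geqslant4e$. The other selected markers started more than $b$ away from $u$, so (c) gives (d) for them.

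Let $w_t$ be the final position of marker $t$. Since $(1-\kappa)^H\geqslant1-\lambda/2\geqslant1/2$, properties (c) and (d) give assertion 3. By (c), the function that sends the final position of each marker to its initial height is $(1-\lambda/2)^{-1}$-Lipschitz. A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant \cite{mcshane}. Extend this function to $\cZ$ and clip it to $[0,1]$. Let $\psi$ replace the height by this value and keep the other coordinates.
\end{proof}

\begin{cor}\label{cor:insert}
In the setting of Lemma~\ref{lem:relabel}, let Assumption~\ref{ass} hold. Let $0<e'_t\leqslant e_t$, and let $O_t\in\cS\times\mathbb{R}$ satisfy $\|O_t-F(z_t)\|\leqslant\lambda Le'_t/2$. Define $F'(w)$ by clipping to $\cS\times\mathbb{R}$ the vector
\begin{equation*}
F(\psi(w))+\sum_{t}\big(O_t-F(z_t)\big)\Big(1-\frac{\|w-w_t\|}{e'_t}\Big)_+ .
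\end{equation*}
Then $F'$ is consistent with $D$, and $F'(w_t)=O_t$ for all $t$.
\end{cor}
\begin{proof}
Since $1-\lambda\leqslant(1-\lambda/2)^2$, the map $F\circ\psi$ is $(1-\lambda/2)L$-Lipschitz. The summands are $\lambda L/2$-Lipschitz. They vanish outside pairwise disjoint open balls that miss $D$. As $\cZ$ is convex, their sum is also $\lambda L/2$-Lipschitz. Clipping does not increase distances, so $F'\in\cF(L)$. The values on $D$ and at $w_t$ follow from Lemma~\ref{lem:relabel}.
\end{proof}

\subsection{Every round splits a crowded cube}
In the rest of this section, set
\begin{equation}\label{eq:params}
\Lambda=5/\lambda,\qquad\Gamma=3000H^2/\lambda^4 .
\end{equation}

\begin{prop}\label{prop:key}
Let Assumption~\ref{ass} hold and let $D$ be an $\varepsilon$-certificate. Suppose that none of the cells $c,c_0,\dots,c_{H-1}$ chosen in a round of Algorithm~\ref{alg} is crowded. Then, in that round,
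\begin{equation}\label{eq:key}
R\leqslant(1+\theta)(\varepsilon+\zeta),\quad\zeta=\gamma^H\Big(\varepsilon+\frac{R}{1-\gamma}\Big).
\end{equation}
\end{prop}
\begin{proof}
Let $x_t$ be the state of $z_t$. Put $r_0=\max\{r_c,r_{c_0}\}$, $r_t=r_{c_t}$ for $1\leqslant t<H$, and $e_t=20r_t/\lambda^2$. Each $z_t$ with $t<H$ lies within $\Lambda r_t$ of the centre of an uncrowded cube of radius $r_t$. Moreover,
\[
36e_t/\kappa^2+\Lambda r_t=\big(2880H^2/\lambda^4+5/\lambda\big)r_t\leqslant\Gamma r_t .
\]
Thus \eqref{eq:room} holds. Take $\psi$ and $w_t$ from Lemma~\ref{lem:relabel}, and note that $w_t$ has state $x_t$. We build two consistent systems and compare them at $w_0$.

\emph{An optimistic system.} Let $O_t=(x_{t+1},\ov g(c_t))$. Both $O_t$ and $F(z_t)$ are within $\Lambda Lr_t$ of $F(z_{c_t})$, and $2\Lambda Lr_t=\lambda Le_t/2$. Corollary~\ref{cor:insert} with $e'_t=e_t$ gives a consistent system $F^+$ in which $w_0,\dots,w_{H-1}$ is a trajectory. Therefore
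\[
q_{F^+}(w_0)\geqslant\sum_{t<H}\gamma^t\ov g(c_t)+\gamma^Hv_{F^+}(x_H).
\]
By the choice of the run, $\ov q(z_0)$ equals the same expression with $\ov v$ in place of $v_{F^+}$. Propositions~\ref{prop:sound} and~\ref{prop:res} give $\ov v-v_F\leqslant R/(1-\gamma)$. Since $D$ is a certificate, \eqref{eq:vprec} gives $v_F-v_{F^+}\leqslant\varepsilon$. Hence
\begin{equation}\label{eq:plus}
q_{F^+}(w_0)\geqslant\ov q(z_0)-\zeta .
\end{equation}

\emph{A pessimistic system.} Let $y$ minimize $\ov v$ on $\un Y(c)$. Now take $O_0=(y,\un g(c))$ and $e'_0=4r_c/\lambda$, and take $O_t=F(z_t)$ for $t\geqslant1$. As $z_0\in c$, we have $\|O_0-F(z_0)\|\leqslant2Lr_c=\lambda Le'_0/2$. Corollary~\ref{cor:insert} gives a consistent system $F^-$.

This system is covered. Outside $B(w_0,e'_0)$ we have $F^-(w)=F(\psi(w))$, and $\psi(w)$ has the same state as $w$. So \eqref{eq:covered} holds with any cell containing $\psi(w)$. Inside the ball, the state of $w$ is within $r_c+e'_0\leqslant\Lambda r_c$ of $x_c$, and
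\[
\|F^-(w)-F(z_c)\|\leqslant Le'_0+\|O_0-F(z_c)\|\leqslant\Lambda Lr_c .
\]
So \eqref{eq:covered} holds with the cell $c$. Proposition~\ref{prop:sound} now yields
\begin{equation}\label{eq:minus}
q_{F^-}(w_0)=\un g(c)+\gamma v_{F^-}(y)\leqslant T(c).
\end{equation}

\emph{Comparison.} Let $(q^-,q^+)$ be a pair that makes $D$ a certificate. By \eqref{eq:vprec}, $v^+\leqslant v_F+\varepsilon\leqslant\ov v+\varepsilon$. So \eqref{eq:prec} at $w_0$ gives
\[
(1+\theta)q^+(w_0)-q^-(w_0)\leqslant(1+\theta)\varepsilon+\theta\,\ov v(x_0).
\]
By \eqref{eq:plus} and \eqref{eq:minus}, the left-hand side is at least $(1+\theta)(\ov q(z_0)-\zeta)-T(c)$. Since $R=R(z_0,c)$, definition \eqref{eq:res} gives \eqref{eq:key}.
\end{proof}

The main result follows.

\begin{thm}\label{thm:upper}
Let $\delta\in(0,1]$. Set
\[
K=\frac{(1+\delta)(1+\theta)}{1-\gamma},\quad
H=\Big\lceil\frac1{1-\gamma}\ln\frac{3(1+\theta)}{\delta(1-\gamma)}\Big\rceil,
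\]
and take $\Lambda,\Gamma$ from \eqref{eq:params}. For every $F$ satisfying Assumption~\ref{ass} and every $\varepsilon>0$, Algorithm~\ref{alg} with target precision $K\varepsilon$ stops after at most
\[
2^{d+2}H(2\Gamma)^{d+1}\,N(F,\varepsilon)
\]
evaluations. In particular, for $\theta=0$ there is a $K$-competitive procedure for every $K>1/(1-\gamma)$.
\end{thm}
\begin{proof}
Let $D$ be a smallest $\varepsilon$-certificate. The choice of $H$ gives $(1+\theta)\gamma^H/(1-\gamma)\leqslant\delta/3$. If a round splits no crowded cube, then \eqref{eq:key} implies
\[
(1-\delta/3)R\leqslant(1+\delta/3)(1+\theta)\varepsilon .
\]
As $\delta\leqslant1$, this gives $R\leqslant(1+\delta)(1+\theta)\varepsilon=(1-\gamma)K\varepsilon$, which contradicts the loop condition. So every round splits a crowded cube.

No cube is split twice. By Lemma~\ref{lem:count}, there are at most $(2\Gamma)^{d+1}|D|$ rounds. Each makes at most $2^d(H+1)$ evaluations, and there is one initial evaluation.
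\end{proof}

\begin{rem}
For fixed $d$, the constant is polynomial in $1/(1-\gamma)$, $1/\lambda$ and $\ln(1/\delta)$, and it does not depend on $L$. The margin need not be known. Run one copy of the algorithm for each $\lambda=2^{-j}$, $j\geqslant1$, give it a fraction $2^{-j}$ of the evaluations, and return the first output. All copies are sound, and the constant remains polynomial in the inverse of the true margin. \hfill$\diamond$
\end{rem}

\section{The precision threshold is sharp}

The factor $1/(1-\gamma)$ entered through Proposition~\ref{prop:res}, and it might seem to be an artefact of that estimate. The next theorem shows that no procedure avoids it.

\begin{thm}\label{thm:lower}
For every $n,m\geqslant1$ and $\gamma\in(0,1)$ there is $L_0$ such that the following holds. Let $L\geqslant L_0$, $\theta\geqslant0$ and $0<K<1/(1-\gamma)$. There are $C_0,\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0)$, every sound procedure with precision $K\varepsilon$ makes in expectation at least
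\[
C_0\max\{N(F,\varepsilon),\varepsilon^{-d}\}^{1+m/n}
\]
evaluations on some $F\in\cF(L/2)$. In particular, no procedure is $K$-competitive when $\lambda\leqslant1/2$.
\end{thm}

The construction has a state at which the controller can wait at a cost $h$ per step. A very narrow range of actions leads out of this loop. A certificate can point to the exit, and then leaves the other actions uncertain by only one waiting step, which is worth $\gamma h$. A procedure that has not found the exit cannot exclude waiting forever, which is worth $\gamma h/(1-\gamma)$.

\begin{proof}
\emph{Step 1: the systems.} Choose $\ell\geqslant2$ so large that $\beta=\ln(1/\gamma)/\ln\ell$ is at most $nm/d^2$. Thus $\gamma\ell^\beta=1$. Put $L_0=16\ell$ and $u_0=1/(2\ell)$. Choose $\delta>0$ with $K(1+\delta)<1/(1-\gamma)$, and set
\[
h=\frac{\varepsilon}{(1+\delta)\gamma},\quad E=\frac h{1-\gamma},\quad\nu=E^{1/\beta},\quad\rho=\nu^{n/d}.
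\]
As $\varepsilon\to0$, these numbers and $\nu/\rho$ tend to zero. We take $\varepsilon$ small throughout.

For a pair $(x,a)$, let $\xi$ be the mean of the coordinates of $x$, and write
\begin{gather*}
u=1-\xi,\quad\mu=\min\{\xi,u\},\quad\alpha=\|a\|,\\
s=\max\{\mu,\alpha\},\quad k(u)=\min\{u_0,(u-\rho)_+\}.
\end{gather*}
For $a^*\in[3/4,1]^m$ let $J(a)=\min\{\nu,\|a-a^*\|\}$. Define $F_{a^*}=(f,g)$ by $f=(\varphi,\dots,\varphi)$ and
\begin{align*}
\varphi&=\min\{\tfrac12,\ell s\}+\big(\tfrac12-\max\{k(u),J(a),\ell(\tfrac34-\alpha)\}\big)_+,\\
g&=-(\mu^\beta-u_0^\beta)_+-\min\{1,2\alpha\}\big(h+(u/u_0-1)_+\big).
\end{align*}
Define $F_\circ$ by the same formulas with $J\equiv\nu$. In each case $\varphi$ is $2\ell$-Lipschitz and $g$ is $8\ell$-Lipschitz, so all these systems lie in $\cF(L/2)$. Let
\[
P(x)=(\mu^\beta-u_0^\beta)_++(u/u_0-1)_+ .
\]
Then $P=0$ for $u\leqslant u_0$, and $P\geqslant1$ for $\xi\leqslant1/2$. There are two kinds of actions.
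\begin{itemize}
\item[(A)] If $\alpha\leqslant1/2$, then $\min\{1/2,\ell\mu\}\leqslant\varphi\leqslant1/2$. Since $\gamma\min\{1/2,\ell\mu\}^\beta=\min\{u_0,\mu\}^\beta$, we get $g-\gamma\varphi^\beta\leqslant-\mu^\beta$, with equality at $a=0$.
\item[(B)] If $\alpha\geqslant1/2$, then $g=-h-P$ and $k(u)\leqslant1-\varphi\leqslant1/2$. In $F_{a^*}$ the action $a^*$ gives $1-\varphi=k(u)$. In $F_\circ$ we always have $1-\varphi\geqslant\nu$.
\end{itemize}

\emph{Step 2: every procedure must find $a^*$.} Let $x^\circ$ be a state with $u=\nu$. In $F_{a^*}$, playing $a^*$ once from $x^\circ$ and then $0$ forever earns $-h$.

In $F_\circ$ the set $\{u\geqslant\nu\}$ is invariant. The function $W_\circ=\max\{-\mu^\beta,-E-P\}$ equals $-\xi^\beta$ for $\xi\leqslant1/2$, and is at most $-E$ for $\nu\leqslant u\leqslant1/2$. By (A), (B) and $h+\gamma E=E$, it satisfies $g+\gamma W_\circ\circ f\leqslant W_\circ$ on the invariant set. Lemma~\ref{lem:comp} gives $v_{F_\circ}(x^\circ)\leqslant-E$.

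The two values differ by at least $E-h=\gamma h/(1-\gamma)>K\varepsilon$. By \eqref{eq:vprec}, no pair of precision $K\varepsilon$ encloses the Q-values of both systems. The systems agree unless $\|a-a^*\|<\nu$. So a sound procedure running on $F_{a^*}$ cannot stop before it evaluates such an action, and until then it behaves as on $F_\circ$.

Choose $M\geqslant(8\nu)^{-m}$ values of $a^*$ at mutual distances at least $2\nu$. Fix the random choices. Each evaluation of the run on $F_\circ$ detects at most one of the $M$ values, so the average cost over them is at least $M/2$. Hence for some $a^*$ the expected cost is at least
\begin{equation}\label{eq:needle}
\tfrac12(8\nu)^{-m}.
\end{equation}

\emph{Step 3: a small set of evaluations.} Let $F=F_{a^*}$. Fix $\omega\in(0,u_0/2]$, to be chosen independently of $\varepsilon$, and put
\[
\sigma(z)=\omega\min\big\{\max\{\nu,Es^{1-\beta}\},\max\{\rho,u\}\big\}\leqslant\omega E .
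\]
Choose $D$ so that every $z$ is within $\sigma(z)/(2L)$ of $D$, and every $(x,a^*)$ with $u\leqslant\rho$ is within $\omega\nu/(2L)$ of $D$. The union of the following grids suffices, with constants that may depend on $\omega$ and $L$.
\begin{itemize}
\item For $i\geqslant0$ with $2^i\nu\leqslant2$, the set $\{s\leqslant2^i\nu\}$ lies in two boxes of side $O(2^i\nu)$. Cover it with spacing of order $2^{i(1-\beta)}\nu$. This takes $O(2^{i\beta d})$ points, and $O(\nu^{-\beta d})$ in total.
\item For $i\geqslant0$ with $2^i\rho\leqslant2$, cover $\{u\leqslant2^i\rho\}$ with spacing of order $2^i\rho$. This takes $O((2^i\rho)^{-m})$ points, and $O(\rho^{-m})$ in total.
\item Cover $\{u\leqslant\rho,\ a=a^*\}$ with spacing of order $\nu$. This takes $O((\rho/\nu)^n)$ points.
\end{itemize}
We have $\rho^{-m}=(\rho/\nu)^n=\nu^{-nm/d}$ and $E^{-d}=\nu^{-\beta d}\leqslant\nu^{-nm/d}$. Therefore
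\begin{equation}\label{eq:size}
\max\{|D|,\varepsilon^{-d}\}=O(\nu^{-nm/d}).
\end{equation}
Since $d/n=1+m/n$, the theorem follows from \eqref{eq:needle} and \eqref{eq:size} once $D$ is shown to be an $\varepsilon$-certificate.

\emph{Step 4: consistent systems are close to $F$.} Let $F'=(f',g')$ be consistent with $D$. Then $\|F'(z)-F(z)\|\leqslant\sigma(z)$. Call a quantity \emph{small} if it is $O(\omega^\beta E)$, with a constant depending only on $\gamma$ and $\ell$. Put $b(u)=E\gamma^{u/\rho}$ and
\begin{align*}
W&=\max\{-\mu^\beta,\ b(u)-E-P\},\\
W^-&=\max\{-\mu^\beta,\ \gamma b(u)-E-P\}.
\end{align*}
Then $W^-\geqslant W-h$. Also $-u^\beta\leqslant b(u)-E$ for all $u$. This is clear for $u\geqslant\nu$, and for $u\leqslant\nu$ it follows from
\[
E-b(u)\leqslant E\ln(1/\gamma)\,u/\rho\leqslant Eu/\nu\leqslant u^\beta .
\]
Consequently $W=-\xi^\beta$ for $\xi\leqslant1/2$, $W\leqslant b(u)-E$ for $u\leqslant1/2$, and everywhere
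\begin{equation}\label{eq:W}
W=\max\big\{-\xi^\beta,\,-\max\{u,u_0\}^\beta,\,b(u)-E-P\big\}.
\end{equation}

We claim that each of $\xi^\beta$, $\max\{u,u_0\}^\beta$, $P$ and $b(u)$ changes by a small amount between the states $f(z)$ and $f'(z)$. By \eqref{eq:W}, the same is then true of $W$.

The second and third functions are Lipschitz, so the claim holds for them. Consider $\xi^\beta$. If $s\leqslant\nu$, then $\sigma(z)\leqslant\omega\nu$ and the change is at most $(\omega\nu)^\beta=\omega^\beta E$. If $s>\nu$, then $\sigma(z)\leqslant\omega Es^{1-\beta}\leqslant s/4$ while $\varphi\geqslant s/2$. The change is then at most $(s/4)^{\beta-1}\sigma(z)\leqslant4\omega E$.

Consider $b$. For every action, $1-\varphi\geqslant k(u)\geqslant u_0u-\rho$. Also $\sigma(z)\leqslant\omega(\rho+u)$. So $b$ is evaluated at two arguments that are both at least $u_0u/2-2\rho$. Its change is at most
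\[
\omega E\ln(1/\gamma)\,(1+u/\rho)\,\gamma^{u_0u/(2\rho)-2}=O(\omega E).
\]
This proves the claim.

\emph{Step 5: $D$ is a certificate.} For $\alpha\leqslant1/2$, (A) gives $g+\gamma W\circ f\leqslant-\mu^\beta\leqslant W$. For $\alpha\geqslant1/2$, (B) gives
\[
g+\gamma W\circ f\leqslant\gamma b(k(u))-E-P\leqslant W+b(u_0),
\]
because $\gamma b((u-\rho)_+)\leqslant b(u)$. For small $\varepsilon$ we have $b(u_0)\leqslant\omega E$. By Step 4 and Lemma~\ref{lem:comp}, $v_{F'}\leqslant W$ up to a small error.

Next we bound $g'+\gamma W^-\circ f'$ from below, up to small errors.
\begin{itemize}
\item At $a=0$ it is at least $-\mu^\beta$, by (A), Step 4 and $W^-\geqslant-\xi^\beta$.
\item At $a=a^*$ with $u\leqslant\rho$, the state $f'(z)$ is within $\omega\nu$ of $(1,\dots,1)$. There $W^-\geqslant-\omega^\beta E$. So the value is at least $-h-P\geqslant\gamma b(u)-E-P$.
\item At $a=a^*$ with $u>\rho$, we have $k(u)\leqslant u-\rho$, and $P$ vanishes at $f(z)$. By Step 4, $W^-(f'(z))\geqslant\gamma b(k(u))-E\geqslant b(u)-E$. So the value is again at least $\gamma b(u)-E-P$.
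\end{itemize}
At every state, one of the actions $0$ and $a^*$ therefore gives at least $W^-$. By Lemma~\ref{lem:comp}, $v_{F'}\geqslant W^-\geqslant W-h$ up to a small error.

Using Step 4 once more, every consistent $F'$ satisfies
\[
-\gamma h-C_1\omega^\beta E\leqslant q_{F'}-g-\gamma W\circ f\leqslant C_1\omega^\beta E,
\]
where $C_1$ depends only on $\gamma$ and $\ell$. Choose $\omega$ so that $2C_1\omega^\beta\leqslant\delta\gamma(1-\gamma)$. The interval then has width at most $(1+\delta)\gamma h=\varepsilon$. So $D$ is an $\varepsilon$-certificate for every $\theta\geqslant0$.
\end{proof}

For $\theta=0$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give the exact threshold.

\begin{cor}
Let $\theta=0$, $0<\lambda\leqslant1/2$ and $L\geqslant L_0$. The infimum of the numbers $K$ for which a $K$-competitive procedure exists is $1/(1-\gamma)$.
\end{cor}

\section{The optimal size of the cells}

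It remains to describe $N(F,\varepsilon)$ itself. Let $\theta=0$, and define
\begin{align*}
\Omega(z,r)&=2Lr+\gamma\osc\big(v_F;B(f(z),Lr)\big),\\
\varrho_\varepsilon(z)&=\max\{r\in[0,1]:\Omega(z,r)\leqslant\varepsilon\},\\
I(F,\varepsilon)&=\int_{\cZ}\varrho_\varepsilon(z)^{-d}\,dz .
\end{align*}
Thus $\varrho_\varepsilon(z)$ is the largest radius at which one symbolic step from $z$ creates an uncertainty of at most $\varepsilon$. It is bounded away from zero because $v_F$ is uniformly continuous. It is $1$-Lipschitz because $\Omega(z',r-\|z-z'\|)\leqslant\Omega(z,r)$ whenever $\|z-z'\|\leqslant r$.

\begin{thm}\label{thm:integral}
Under Assumption~\ref{ass}, for every $\varepsilon>0$,
\[
\frac{I(F,3\varepsilon)}{4^d(6000/\lambda^4)^{d+1}}\leqslant N(F,\varepsilon)\leqslant2^dI\Big(F,\frac{(1-\gamma)\varepsilon}2\Big).
\]
\end{thm}
\begin{proof}
For the upper bound, put $\varepsilon'=(1-\gamma)\varepsilon/2$. Starting from $\cZ$, split cubes until every cell has $r_c\leqslant\varrho_{\varepsilon'}(z_c)$. The parent of a cell failed this test, so $\varrho_{\varepsilon'}\leqslant4r_c$ on $c$. This also holds if $c=\cZ$. Each cell therefore contributes at least $2^{-d}$ to $I(F,\varepsilon')$.

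Let $F'$ be consistent with the set of centres. For $z\in c$,
\[
|g'(z)+\gamma v_F(f'(z))-q_F(z)|\leqslant\Omega(z_c,r_c)\leqslant\varepsilon'.
\]
Lemma~\ref{lem:comp} gives $|v_{F'}-v_F|\leqslant\varepsilon/2$, and then $|q_{F'}-q_F|\leqslant\varepsilon/2$. So the centres form an $\varepsilon$-certificate.

For the lower bound, let $D$ be any $\varepsilon$-certificate, and take $H=1$ in \eqref{eq:params}. Let $c$ be an uncrowded cube and let $z\in c$. As in Proposition~\ref{prop:key}, Lemma~\ref{lem:relabel} applies to $z_0=z$ and $e_0=20r_c/\lambda^2$. Take any $y',y''\in B(f(z),Lr_c)$. Corollary~\ref{cor:insert} gives consistent systems with
\begin{align*}
F'(w_0)&=(y',g(z)+Lr_c),\\
F''(w_0)&=(y'',g(z)-Lr_c).
\end{align*}
Their value functions are within $\varepsilon$ of $v_F$, and their Q-values at $w_0$ are within $\varepsilon$ of each other. Hence $2Lr_c+\gamma(v_F(y')-v_F(y''))\leqslant3\varepsilon$. This shows that
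\begin{equation}\label{eq:local}
\varrho_{3\varepsilon}\geqslant r_c\quad\text{on every uncrowded cube }c .
\end{equation}
Starting from $\cZ$, which is crowded, split cells until none is crowded. By Lemma~\ref{lem:count}, this yields at most $2^d(2\Gamma)^{d+1}|D|$ cells. By \eqref{eq:local}, each contributes at most $2^d$ to $I(F,3\varepsilon)$.
\end{proof}

\begin{rem}
If $\gamma L<1$, then $v_F$ is $L/(1-\gamma L)$-Lipschitz and $\varrho_\varepsilon$ is of order $\varepsilon$ everywhere. In that regime the uniform grid proposed in \cite{source} is optimal up to a constant. Some lower bound on $L$ in Theorem~\ref{thm:lower} is therefore necessary. \hfill$\diamond$
\end{rem}

\section{Case study}

The following system has one unstable equilibrium and can be analysed exactly. Let $\theta=0$, $\ell>1/\gamma$, $\beta=\ln(1/\gamma)/\ln\ell\in(0,1)$ and $L=2\ell$. Define
\[
f(z)=\min\{1,\ell\|z\|\}\,(1,\dots,1),\quad g(z)=-(\|x\|^\beta-\gamma)_+ .
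\]
Assumption~\ref{ass} holds with $\lambda=1/2$. Substitution in the Bellman equation shows that $v_F(x)=-\|x\|^\beta$ and that $a=0$ is optimal.

For small $\varepsilon$, the radius $\varrho_\varepsilon(z)$ is at least a constant times $\max\{\varepsilon^{1/\beta},\varepsilon\|z\|^{1-\beta}\}$. This follows from H\"older continuity when $\|z\|\leqslant\varepsilon^{1/\beta}$. Otherwise it follows from $\|f(z)\|\geqslant\|z\|$ and the mean value theorem. Since $\|z\|^{-(1-\beta)d}$ is integrable, $I(F,\varepsilon)=O(\varepsilon^{-d})$. By Theorems~\ref{thm:upper} and~\ref{thm:integral}, Algorithm~\ref{alg} reaches precision $\varepsilon$ with $O(\varepsilon^{-d})$ cells.

Now suppose that a uniform grid of spacing $\eta\leqslant1$ is an $\varepsilon$-certificate. Cubes with $2\Gamma r_c<\eta$ are then uncrowded, so \eqref{eq:local} gives $\eta=O(\varrho_{3\varepsilon}(0))=O(\varepsilon^{1/\beta})$. A uniform grid therefore needs order $\varepsilon^{-d/\beta}$ points, however its data are processed.

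For $\gamma=0.9$, $\ell=2$, two state variables and one action variable, the adaptive model has $O(\varepsilon^{-3})$ cells. A uniform grid needs at least order $\varepsilon^{-19.7}$.

\section{Conclusion}

Splitting the cells along the optimistic run from the largest residual matches, up to a constant factor, the smallest certificate of every deterministic Lipschitz system with a slope margin. The price is a factor just above $1/(1-\gamma)$ in precision, and no method can pay less in general. The optimal cell size at a point is set by the oscillation of the value function around its successor.

The results count evaluations and cells rather than arithmetic operations, and the constants are large and exponential in the dimension. The proof of Theorem~\ref{thm:upper} uses exact evaluations at arbitrary points and at least one continuous action variable. The endpoint $K=1/(1-\gamma)$ is not decided. For $\theta>0$, the threshold is only located between $1/(1-\gamma)$ and $(1+\theta)/(1-\gamma)$. Stochastic dynamics, and guarantees restricted to a set of initial states, remain open.

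\begin{thebibliography}{20}

\bibitem{source} S. Belamfedel Alaoui and A. Saoud, ``How to discretize continuous state-action spaces in Q-learning: A symbolic control approach,'' arXiv:2406.01548, 2024.

\bibitem{harder} H. Harder and S. Peitz, ``On the continuity and smoothness of the value function in reinforcement learning and optimal control,'' arXiv:2403.14432, 2024.

\bibitem{tabuada} P. Tabuada, \emph{Verification and Control of Hybrid Systems: A Symbolic Approach}. Springer, 2009.

\bibitem{borri} A. Borri and C. Possieri, ``Reinforcement learning for non-deterministic transition systems with an application to symbolic control,'' \emph{IEEE Control Systems Letters}, vol.~7, 2023.

\bibitem{reissig} G. Reissig and M. Rungger, ``Symbolic optimal control,'' \emph{IEEE Transactions on Automatic Control}, vol.~64, 2019.

\bibitem{gracia} I. Gracia and M. Lahijanian, ``On the optimality of uncertain MDP abstractions,'' arXiv:2604.13377, 2026.

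\bibitem{delimp} G. Delimpaltadakis and G. Gleizer, ``An information theory of finite abstractions and their fundamental scalability limits,'' arXiv:2512.03977, 2025.

\bibitem{grune} L. Gr\"une, ``An adaptive grid scheme for the discrete Hamilton--Jacobi--Bellman equation,'' \emph{Numerische Mathematik}, vol.~75, 1997.

\bibitem{munos} R. Munos and A. Moore, ``Variable resolution discretization in optimal control,'' \emph{Machine Learning}, vol.~49, 2002.

\bibitem{bernstein} A. Bernstein and N. Shimkin, ``Adaptive-resolution reinforcement learning with polynomial exploration in deterministic domains,'' \emph{Machine Learning}, vol.~81, 2010.

\bibitem{sinclair} S. R. Sinclair, S. Banerjee, and C. L. Yu, ``Adaptive discretization in online reinforcement learning,'' arXiv:2110.15843, 2021.

\bibitem{belomestny} D. Belomestny, ``The cost of solving a discounted Bellman equation at one state,'' arXiv:2612.24076, 2026.

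\bibitem{hansen} P. Hansen, B. Jaumard, and S.-H. Lu, ``On the number of iterations of Piyavskii's global optimization algorithm,'' \emph{Mathematics of Operations Research}, vol.~16, 1991.

\bibitem{bachoc} F. Bachoc, T. Cesari, and S. Gerchinovitz, ``Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates,'' arXiv:2102.01977, 2021.

\bibitem{zhao} R. Zhao, ``The instance-dependent price of certified Lipschitz optimization,'' arXiv:2612.00986, 2026.

\bibitem{mcmahan} H. B. McMahan, M. Likhachev, and G. J. Gordon, ``Bounded real-time dynamic programming: RTDP with monotone upper bounds and performance guarantees,'' in \emph{Proc. ICML}, 2005.

\bibitem{chatterjee} K. Chatterjee, T. A. Henzinger, R. Jhala, and R. Majumdar, ``Counterexample-guided planning,'' in \emph{Proc. UAI}, 2005.

\bibitem{baryehuda} R. Bar-Yehuda and S. Even, ``A linear-time approximation algorithm for the weighted vertex cover problem,'' \emph{Journal of Algorithms}, vol.~2, 1981.

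\bibitem{gonzalez} T. F. Gonzalez, ``Clustering to minimize the maximum intercluster distance,'' \emph{Theoretical Computer Science}, vol.~38, 1985.

\bibitem{mcshane} E. J. McShane, ``Extension of range of functions,'' \emph{Bulletin of the American Mathematical Society}, vol.~40, 1934.

\end{thebibliography}

\end{document}
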